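\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sys}{sys}
\DeclareMathOperator{\divr}{div}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}

\title{Rigidity of Cone-Kernel Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giannakis introduced cone kernels to adapt diffusion maps to data generated by a flow, and asked how their eigenfunctions behave as embedding coordinates. We study this question for the continuum operator of a smooth flow without fixed points on a closed manifold of dimension $m\ge2$. Let $N_D(\zeta)$ be the number of leading eigenfunctions needed for an embedding that distorts the cone metric by at most a factor $D$, where $\zeta\to1$ is the limit of maximal adaptation. For flows with a dense orbit and all large $D$ we prove a dichotomy. If the manifold is a torus and the flow is bi-Lipschitz orbit equivalent to a linear flow, then $N_D(\zeta)=o((1-\zeta)^{-(m-1)/2})$. In every other case $N_D(\zeta)$ has exactly the order $(1-\zeta)^{-(m-1)/2}$. A bounded number of eigenfunctions suffices only if the flow is bi-Lipschitz orbit equivalent to a badly approximable linear flow. The converse holds when the equivalence is smooth or $m=2$. For flows with a smooth positive invariant density of positive entropy, a bounded number of eigenfunctions has distortion at least $c\,|\log(1-\zeta)|^{1/2}$. The main tool is a Bochner-type inequality along orbits that contains no curvature term.
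\end{abstract}

\section{Introduction}

Kernel methods are widely used to extract coordinates from the output of fluid, molecular, and climate models. They approximate a Laplacian on the sampled manifold and take its leading eigenfunctions as new variables \cite{BN,CL}. Two things are asked of these variables. They should evolve slowly, so as to isolate persistent patterns. They should also resolve the state of the system, so as to serve as coordinates.

The cone kernels of Giannakis \cite{G}, which grew out of nonlinear Laplacian spectral analysis \cite{GM}, are designed for the first purpose. In the limit of small bandwidth they yield the Laplacian of a metric $h_\zeta$ in which lengths along the flow are multiplied by $(1-\zeta)^{1/2}$ (see also \cite{BS}). As $\zeta\to1$, variation along orbits is penalized more and more heavily. The first open problem listed in \cite{G} concerns the second purpose: what are the properties of the eigenfunctions as embedding coordinates?

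For a fixed metric there is a well-developed theory. B\'erard, Besson, and Gallot \cite{BBG} embed a manifold using all eigenfunctions, and Jones, Maggioni, and Schul \cite{JMS} build local charts of bounded distortion from a few of them. Bates \cite{Bates} and Portegies \cite{Por} bound the number needed for a global embedding in terms of Ricci curvature, injectivity radius, and volume, and Portegies controls the distortion as well. These bounds diverge for $h_\zeta$ as $\zeta\to1$. They do not tell us whether the divergence is real, and the lower bounds in \cite{Bates,Por} concern special examples such as thin flat tori. The family $h_\zeta$ is also an adiabatic limit in the sense of foliation theory. That literature describes eigenvalue asymptotics for Riemannian foliations \cite{Kor,ALK,Jam} and for certain homogeneous flows \cite{Yak}. We know of no earlier result on eigenfunction embeddings that covers general flows in this limit.

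Here we show that the two purposes are compatible only for quasiperiodic dynamics. We work with the continuum operator of a smooth flow without fixed points on a closed $m$-manifold, and with an arbitrary smooth observation map. On the order of $(1-\zeta)^{-(m-1)/2}$ eigenfunctions always give an embedding of bounded distortion. Our main result is that this many are necessary as soon as the transverse linearization of the flow is unbounded, however slowly it grows (Theorem~\ref{thmMain}). Among flows with a dense orbit, the exceptions are precisely those that are bi-Lipschitz orbit equivalent to a linear flow on a torus (Theorem~\ref{thmDich}). If the equivalence is smooth, we determine the required number up to constant factors. It stays bounded exactly when the frequency vector is badly approximable (Theorem~\ref{thmTorus}). The torus experiments of \cite{G} belong to this last class. For flows with a smooth positive invariant density of positive entropy, we obtain an explicit tradeoff between distortion and the number of eigenfunctions (Theorem~\ref{thmEntropy}).

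Curvature does not decide the question, since it can blow up at the same rate for linear flows as for chaotic ones. We use instead an inequality showing that the transverse derivative of an almost harmonic map is almost invariant under the linearized flow. An embedding by slow eigenfunctions therefore carries an approximately invariant transverse metric. For homogeneous flows the local geometry is that of a solvable Lie group, and this phenomenon is related to Delorme's theorem on the first cohomology of such groups \cite{Del} and to its geometric applications \cite{Sha,CTV}. A general flow provides no group, and our proof rests on an elementary one-dimensional estimate. The identification of the exceptional flows is a Lipschitz counterpart of Carri\`ere's theorem on Riemannian flows with dense orbits \cite{Car}; related topological results are in \cite{ALC}. The upper bounds use the regularity theory of laminates \cite{CKV}.

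The paper is organized as follows. Section~\ref{secForm} formulates the embedding problem, and section~\ref{secMain} establishes the dichotomy. Sections~\ref{secTorus} and~\ref{secEntropy} treat quasiperiodic and chaotic flows, respectively, and section~\ref{secConc} concludes. The lemmas are proved in an appendix.

\section{Formulation of the embedding problem}\label{secForm}

Throughout, $M$ is a closed connected manifold of dimension $m\ge2$, and $q=m-1$. We are given a nowhere vanishing vector field $v$ with flow $\Phi_t$, and a Riemannian metric $g$, which in applications is induced by the observation map. All of these are $C^\infty$. Positive constants $c,C$ may change from line to line, and never depend on $\zeta$.

Put $\bar g=g/\|v\|_g^2$, $\theta=\bar g(v,\cdot)$, $E=\ker\theta$, and $g_\perp=\bar g-\theta\otimes\theta$. The cone metric of \cite{G} is $h_\zeta=\bar g-\zeta\,\theta\otimes\theta$, with $\zeta\in[0,1)$. It is convenient to rescale it:
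\[
 \eps=(1-\zeta)^{1/2},\qquad G_\eps=\eps^{-2}h_\zeta=\theta\otimes\theta+\eps^{-2}g_\perp .
\]
Then $\Vol(G_\eps)=\eps^{-q}\Vol(\bar g)$, and the normalized volume $\nu$ of $G_\eps$ does not depend on $\eps$. The nonnegative Laplacian $L_\eps$ of $G_\eps$ is $1-\zeta$ times the cone-kernel diffusion operator. It satisfies
\[
 \langle L_\eps f,f\rangle=\int_M\bigl(|vf|^2+\eps^2|d_Ef|_{\bar g}^2\bigr)\,d\nu,
\]
where $d_Ef$ is the restriction of $df$ to $E$. Let $\phi_0,\phi_1,\dots$ be any orthonormal eigenbasis in $L^2(\nu)$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Unless stated otherwise, $\|\cdot\|$ applied to functions is the $L^2(\nu)$ norm.

A smooth map $\Psi$ from $M$ to a Euclidean space has \emph{distortion at most $D$} if, after multiplication by a positive constant,
\begin{equation}\label{eqDist}
 D^{-1}|z|_{G_\eps}\le|d\Psi(z)|\le|z|_{G_\eps}\qquad\text{for all }z\in TM .
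\end{equation}
We always adopt this normalization. As in \cite{Por}, distortion refers to the metric that defines the Laplacian. Let $N_D(\zeta)$ be the least $N$ for which some embedding of distortion at most $D$ has all its components in the span of $\phi_0,\dots,\phi_N$, and let $N_D(\zeta)=\infty$ if there is none. Arbitrary weights and linear combinations are allowed, so Laplacian eigenmaps and truncated diffusion maps are included. For such an embedding,
\begin{equation}\label{eqTension}
 \|L_\eps\Psi\|^2\le\lambda_N\langle L_\eps\Psi,\Psi\rangle\le m\lambda_N .
\end{equation}

The dynamics enters through the linear Poincar\'e flow $P_t(x):E_x\to E_{\Phi_tx}$, which is $d\Phi_t$ followed by orthogonal projection onto $E$. Using $\bar g$-norms, set
\[
 S=\sup_{x\in M,\ t\in\R}\|P_t(x)\|\in[1,\infty],\qquad w_x(t)=|\det P_t(x)| .
\]
Both $P$ and $w$ are cocycles, and $w_x(t)$ is the Jacobian of $\Phi_t$. Thus
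\begin{equation}\label{eqJac}
 \int_M w_x(t)f(\Phi_tx)\,d\nu(x)=\int_Mf\,d\nu .
\end{equation}

\subsection{Local behavior along an orbit}

Identify $E_x$ isometrically with $\R^q$, and write $B_r$ for the ball of radius $r$ about the origin. Put $\kappa_x(t,y)=\Phi_t(\exp_x\eps y)$. Here and below, $\exp$ and $\dist$ refer to $\bar g$. Then
\begin{equation}\label{eqChart}
 \kappa_x^*G_\eps=\bigl(dt+\eps\,b(t,\eps y)\cdot dy\bigr)^2+A(t,\eps y)(dy,dy),\qquad A(t,0)=P_t(x)^{\mathsf T}P_t(x).
\end{equation}
The functions $A$ and $b$ do not depend on $\eps$. For $T\ge1$ and $|t|\le T$, their derivatives of any fixed order are bounded by $e^{CT}$, and so is $A(t,0)^{-1}$. In particular, the curvature of $G_\eps$ is bounded uniformly in $\eps$. As $\eps\to0$, \eqref{eqChart} converges to the model metric $G_x=dt^2+|P_t(x)\,dy|^2$, whose Laplacian is
\[
 \Delta_x=-w_x^{-1}\partial_t(w_x\partial_t\,\cdot\,)-A^{jk}(t)\,\partial_{y^j}\partial_{y^k},\qquad (A^{jk}(t))=A(t,0)^{-1}.
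\]
Put $R=\eps^{-1/2}$. On $[-T,T]\times B_{2R}$ the two metrics differ by at most $e^{CT}\eps^{1/2}$ in $C^1$. Fix a sufficiently large constant $C_0$, and suppose that
\begin{equation}\label{eqDelta}
 \delta:=e^{C_0T}\eps^{1/2}\le1/2 .
\end{equation}
Then $\kappa_x$ is a local diffeomorphism on this tube, and lengths for $\kappa_x^*G_\eps$ lie between $1-\delta$ and $1+\delta$ times those for $G_x$. Moreover, every $\Psi$ obeying \eqref{eqDist} satisfies
\begin{equation}\label{eqErr}
 |\Delta_x(\Psi\circ\kappa_x)|\le\mathcal E\circ\kappa_x,\qquad \mathcal E=|L_\eps\Psi|+\delta\,(1+|\nabla^2\Psi|_{G_\eps}).
\end{equation}

\section{The number of embedding coordinates}\label{secMain}

Our first theorem needs no hypothesis on the dynamics beyond those of section~\ref{secForm}.

\begin{theorem}\label{thmMain}
\textup{(a)} There are $D_0$ and $C$ such that $N_D(\zeta)\le C(1-\zeta)^{-(m-1)/2}$ for all $D\ge D_0$ and $\zeta\in[0,1)$.

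\textup{(b)} For every $D\in[1,S)$ there is $c>0$ such that $N_D(\zeta)\ge c\,(1-\zeta)^{-(m-1)/2}$ for all $\zeta\in[0,1)$.
\end{theorem}

Part (a) is in the spirit of \cite{Bates,Por}. The substance is in part (b), which leads to the following classification.

\begin{theorem}\label{thmDich}
If the flow has a dense orbit, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\liminf_{\zeta\to1}(1-\zeta)^{(m-1)/2}N_D(\zeta)=0$ for some $D$.
\item[\textup{(ii)}] $S<\infty$.
\item[\textup{(iii)}] There is a bi-Lipschitz homeomorphism $H:M\to\T^m=\R^m/\Z^m$ that maps the orbits of $v$ onto those of a constant unit vector field $\omega$ with rationally independent components.
\item[\textup{(iv)}] $\lim_{\zeta\to1}(1-\zeta)^{(m-1)/2}N_D(\zeta)=0$ for all sufficiently large $D$.
\end{enumerate}
\end{theorem}

\begin{remark}
Conditions (ii) and (iii) do not involve the observation map. The maximal rate is forced for every flow with a dense orbit on a manifold other than a torus, and for every flow with a hyperbolic periodic orbit. Chaos is not required: for horocycle flows and Heisenberg nilflows $P_t$ grows only polynomially, and the rate is the same. All our lower bounds use only \eqref{eqDist}, so they hold for immersions too.
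\end{remark}

\subsection{Embeddings by slowly varying functions}

Bochner's formula and the curvature bound give
\begin{equation}\label{eqBochner}
 \|\nabla^2\Psi\|^2\le\|L_\eps\Psi\|^2+C
\end{equation}
for maps satisfying \eqref{eqDist}. The constant comes from the Ricci term, and it does not vanish as $\eps\to0$. For the mixed derivatives $\partial_t\partial_y$ it can be replaced by a boundary term. The reason is the following estimate, whose right-hand side involves neither $\psi$ itself nor the size of $V$.

\begin{lemma}\label{lemODE}
Let $w,V$ be positive $C^1$ functions on $[a,b]$, where $b-a>2$, with $|(wV)'|\le KwV$. For a real $C^2$ function $\psi$, put $J=w\psi'$ and $f=-J'/w+V\psi$. Then
\[
 \int_{a+1}^{b-1}w^2V\psi'^2\le(K+1)\Bigl(\frac{J(a)^2+J(b)^2}2+\int_a^bw^2|f\psi'|\Bigr)+\frac14\int_a^bw^2f^2 .
\]
\end{lemma}

After a Fourier transform in $y$, this controls the growth of $P_t$.

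\begin{lemma}\label{lemTube}
Assume \eqref{eqDist} and \eqref{eqDelta}. There are nonnegative functions $\beta_x(t)$ and $\gamma_x(t)$, continuous on $M\times[-T,T]$, with the following properties. For $0\ne z\in E_x$ and $-T\le t<t'\le T$,
\begin{equation}\label{eqT1}
 \Bigl|\log\frac{|P_{t'}(x)z|}{|P_t(x)z|}\Bigr|\le\log D+3\delta+2D\int_t^{t'}\beta_x .
\end{equation}
For $[a,b]\subset[-T,T]$ with $b-a>2$,
\begin{equation}\label{eqT2}
 \int_{a+1}^{b-1}w_x^2\beta_x^2\le C\Bigl(w_x(a)^2+w_x(b)^2+\int_a^bw_x^2(\gamma_x+\gamma_x^2)\Bigr).
\end{equation}
For $|t|\le T$,
\begin{equation}\label{eqT3}
 \int_M\gamma_x(t)^2\,d\nu(x)\le C\,\bigl(\|L_\eps\Psi\|^2+\delta^2\bigr)\sup_{x\in M}w_x(-t).
\end{equation}
The constant $C$ depends only on $(M,g,v)$.
\end{lemma}

We also need to know that every flow has many small eigenvalues.

\begin{lemma}\label{lemCount}
There is a constant $C$ such that, for all $\eps\in(0,1]$ and $T\ge1$, the operator $L_\eps$ has at least $e^{-CT}\eps^{-q}$ eigenvalues in $[0,C/T^2]$.
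\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmMain}\textup{(b)}]
Choose $D'\in(D,S)$. There is $s>0$ such that the continuous function
\[
 \Xi(x)=\Bigl[\log\frac{\max\{\|P_s(x)\|,\|P_s(x)^{-1}\|\}}{D'}\Bigr]_+^2
\]
is not identically zero. Let $\Psi$ be an embedding as in the definition of $N=N_D(\zeta)$. If $3\delta\le\log(D'/D)$, then \eqref{eqT1} gives $\Xi(\Phi_tx)\le4D^2s\int_t^{t+s}\beta_x^2$. The function $w_x$ varies by a bounded factor on intervals of length $s$. Hence \eqref{eqT2} yields, for $b-a>2+s$,
\begin{equation}\label{eqKey}
 I_x(a,b):=\int_{a+1}^{b-1-s}w_x(t)^2\,\Xi(\Phi_tx)\,dt\le C_1\Bigl(w_x(a)^2+w_x(b)^2+\int_a^bw_x^2(\gamma_x+\gamma_x^2)\Bigr),
\end{equation}
where $C_1$ depends on $D$ and $s$, but not on $x$, $a$, $b$, $T$, or $\eps$.

We claim that there are $x,a,b$ with
\begin{equation}\label{eqFail}
 I_x(a,b)>C_1\bigl(w_x(a)^2+w_x(b)^2\bigr).
\end{equation}
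Suppose not. By \eqref{eqJac} and Fatou's lemma, the functions $W_\pm(x)=\liminf_{n\to\pm\infty}w_x(n)$ are integrable. Letting $a\to-\infty$ and $b\to\infty$ through suitable integers, we see that
\[
 F(x)=\Bigl(\int_{-\infty}^0w_x(t)^2\,\Xi(\Phi_tx)\,dt\Bigr)^{1/2}
\]
is at most $C_1^{1/2}(W_-+W_+)$, and so is integrable. By the cocycle identity,
\[
 w_x(1)F(\Phi_1x)=\Bigl(\int_{-\infty}^1w_x(t)^2\,\Xi(\Phi_tx)\,dt\Bigr)^{1/2}\ge F(x).
\]
The two sides have the same integral by \eqref{eqJac}, so they agree almost everywhere. This forces $\Xi\equiv0$, a contradiction.

Fix $a,b$ as in \eqref{eqFail}, and fix $T\ge1$ with $[a,b]\subset[-T,T]$. By continuity, \eqref{eqFail} holds with a uniform margin on a nonempty open set $O\subset M$, independent of $\eps$. For small $\eps$, \eqref{eqKey} then gives $\int_a^b\gamma_x^2\ge c$ for all $x\in O$. Integrating over $O$ and using \eqref{eqT3}, we obtain $\|L_\eps\Psi\|^2+\delta^2\ge c$. Since $\delta\to0$, \eqref{eqTension} shows that $\lambda_N\ge c$ for small $\eps$. Lemma~\ref{lemCount}, with its parameter fixed and large, now gives $N\ge c\,\eps^{-q}$. For the remaining values of $\eps$ it suffices that $N\ge1$.
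\end{proof}

\subsection{Embeddings in layered coordinates}

Let $\mathcal C=(-1,1)\times B_1$. A \emph{layered chart} at $x$, with scale $r$ and bound $\Lambda$, for a metric $G$ is a smooth injection $\kappa:\mathcal C\to M$ with $\kappa(0)=x$ and the following property. The coefficient matrix of $r^{-2}\kappa^*G$ has its eigenvalues in $[\Lambda^{-1},\Lambda]$, and its $y$-derivatives of orders $1,\dots,m+2$ are bounded by $\Lambda$. Nothing is required of its $t$-derivatives.

\begin{lemma}\label{lemLayer}
Suppose that every point of $(M,G)$ has a layered chart with scale $r$ and bound $\Lambda$. There are $K,D_0,C$, depending only on $m$ and $\Lambda$, such that the orthonormal eigenfunctions of $G$ with eigenvalues at most $K/r^2$ are the components of an embedding of distortion at most $D_0$. Their number is at most $C\Vol(G)\,r^{-m}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmMain}\textup{(a)}]
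For a small fixed $r$, the maps $(t,y)\mapsto\kappa_x(rt,ry)$ are injective on $\mathcal C$ for all $x$ and all $\eps\le1$. By \eqref{eqChart} they are layered charts with a uniform bound. Apply Lemma~\ref{lemLayer}.
\end{proof}

\subsection{Flows with bounded linearization}

\begin{lemma}\label{lemLin}
Suppose that $S<\infty$.

\textup{(a)} The Hausdorff distance between the orbits of any $x,x'\in M$ is at most $C\dist(x,x')$.

\textup{(b)} If there is a dense orbit, then the flow is minimal. It has a connected global cross-section whose return map is bi-Lipschitz conjugate to a translation of $\T^q$, and condition \textup{(iii)} of Theorem~\ref{thmDich} holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmDich}]
Clearly (iv) implies (i). Theorem~\ref{thmMain}(b) shows that (i) implies (ii), and Lemma~\ref{lemLin} that (ii) implies (iii).

Assume (iii). The component $Y$ of a local lift of $H$ orthogonal to $\omega$ is constant along orbits. On small transverse disks it is bi-Lipschitz with uniform constants. Indeed, if $|Y(p)-Y(p')|=\eta$, then $p$ is within $C\eta$ of the local orbit of $p'$. In the coordinate $Y$ every holonomy map is a translation. Since $P_t$ is the derivative of a holonomy map, (ii) follows.

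Finally, assume (ii) and (iii), and fix any $r\ge1$. There are no periodic orbits, so by compactness the maps $(t,y)\mapsto\kappa_x(rt,ry)$ are injective on $\mathcal C$ for all $x$ once $\eps$ is small. By \eqref{eqChart}, the rescaled metrics converge with all derivatives, uniformly in $x$, to $dt^2+|P_{rt}(x)\,dy|^2$. For small $\eps$ these are therefore layered charts with scale $r$ and bound $2S^2$. Lemma~\ref{lemLayer} gives $\limsup_{\eps\to0}\eps^qN_{D_0}\le Cr^{-m}$, with $D_0$ and $C$ independent of $r$. This proves (iv).
\end{proof}

\section{Dynamical systems on the torus}\label{secTorus}

Suppose that $H$ and $\omega$ are as in Theorem~\ref{thmDich}(iii). Split $k\in\R^m$ as $k_\parallel+k_\perp$, parallel and orthogonal to $\omega$, and put
\[
 \sigma(\eps)=\min_{k\in\Z^m\setminus\{0\}}\bigl(|k_\parallel|^2+\eps^{-2}|k_\perp|^2\bigr)^{1/2}.
\]
Then $1\le\sigma\le\eps^{-1}$, and Minkowski's theorem gives $\sigma\le C\eps^{-q/m}$. Almost everywhere, $dH$ is bounded, has bounded inverse, and maps $v$ to a multiple of $\omega$. Hence $H$ is bi-Lipschitz, uniformly in $\eps$, from $G_\eps$ to the flat metric $|dx_\parallel|^2+\eps^{-2}|dx_\perp|^2$. In particular, if $\sys$ denotes the length of the shortest noncontractible loop, then
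\begin{equation}\label{eqSys}
 \eps^{-q}\sigma(\eps)^{-m}\asymp\Vol(h_\zeta)/\sys(h_\zeta)^m .
\end{equation}

\begin{theorem}\label{thmTorus}
Under condition \textup{(iii)} of Theorem~\ref{thmDich}, for every $D\ge1$ there is $c>0$ such that
\[
 N_D(\zeta)\ge c\,\Vol(h_\zeta)/\sys(h_\zeta)^m\qquad\text{for all }\zeta\in[0,1).
\]
If $H$ is a $C^\infty$ diffeomorphism, then $N_D(\zeta)\asymp\Vol(h_\zeta)/\sys(h_\zeta)^m$ for every sufficiently large $D$.
\end{theorem}

The lower bound says that the eigenfunctions must resolve the shortest loop.

\begin{lemma}\label{lemSys}
Assume condition \textup{(iii)}, and fix $D$. For all sufficiently small $\eps$, every $\Psi$ satisfying \eqref{eqDist} has $\|L_\eps\Psi\|\ge c/(D\sigma)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmTorus}]
Let $N=N_D(\zeta)$. For small $\eps$, Lemma~\ref{lemSys} and \eqref{eqTension} give $\lambda_N\ge c/(D\sigma)^2$. By the min--max principle, the same holds for the $N$th eigenvalue of the flat metric, with another constant. The flat eigenvalues are $4\pi^2$ times the squared lengths of the vectors in the dual lattice, which has covolume $\eps^q$. By the pigeonhole principle, an open ball of radius $\rho$ about the origin contains at least $c\rho^m\eps^{-q}$ of these vectors. Thus $N\ge c\,\eps^{-q}(D\sigma)^{-m}$. For the remaining $\eps$, use $N\ge1$.

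If $H$ is smooth, take $r=\sigma/4$ and
\[
 \kappa(t,y)=H^{-1}\bigl(H(x)+r(t\omega+\eps y)\bigr),\qquad y\in\omega^\perp .
\]
This map is injective on $\mathcal C$ by the definition of $\sigma$. The coefficients of $r^{-2}\kappa^*G_\eps$ are smooth functions on $\T^m$, depending polynomially on $\eps$, evaluated at $H(x)+r(t\omega+\eps y)$. They are uniformly elliptic, and their $y$-derivatives are bounded because $r\eps\le1$. Lemma~\ref{lemLayer} gives the upper bound.
\end{proof}

The direction $\omega$ is \emph{badly approximable} if $|k|\,|k_\perp|^q$ is bounded below on $\Z^m\setminus\{0\}$. This is equivalent to boundedness of \eqref{eqSys}, a form of Dani's correspondence \cite{Dani}. To see this, note that a minimizing vector $k$ satisfies $\sigma^m\ge|k|\,(|k_\perp|/\eps)^q$. Conversely, for any $k\ne0$ the choice $\eps=|k_\perp|/|k|$ gives $\eps^q\sigma^m\le2^{m/2}|k|\,|k_\perp|^q$.

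In the next statement we assume nothing about the topology of $M$ or the existence of a dense orbit.

\begin{corollary}\label{corBounded}
If $\sup_\zeta N_D(\zeta)<\infty$ for some $D$, then condition \textup{(iii)} of Theorem~\ref{thmDich} holds with $\omega$ badly approximable. Conversely, suppose that \textup{(iii)} holds with $\omega$ badly approximable, and that either $H$ is a $C^\infty$ diffeomorphism or $m=2$. Then $\sup_\zeta N_D(\zeta)<\infty$ for all sufficiently large $D$.
\end{corollary}

\begin{proof}
Suppose that $N_D\le N$ for all $\zeta$. Then $S\le D$ by Theorem~\ref{thmMain}(b). In view of Theorems~\ref{thmDich} and~\ref{thmTorus}, it remains to show that there is a dense orbit.

If there is none, let $X\ne M$ be an orbit closure. By Lemma~\ref{lemLin}(a), $I(x)=\inf_t\dist(\Phi_tx,X)$ is a Lipschitz first integral that vanishes exactly on $X$. The functions of $I$ form an infinite-dimensional space of first integrals. Hence each $\mu_j(\eps)=\eps^{-2}\lambda_j$ is bounded as $\eps\to0$. These numbers are the eigenvalues of the form $\eps^{-2}\|vf\|^2+\|d_Ef\|^2$, so they increase to finite limits. Ky Fan's principle, applied to the form with parameter $2\eps$ and the trial functions $\phi_0,\dots,\phi_N$ of $L_\eps$, gives
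\[
 \frac3{4\eps^2}\sum_{j\le N}\|v\phi_j\|^2\le\sum_{j\le N}\bigl(\mu_j(\eps)-\mu_j(2\eps)\bigr)\longrightarrow0 .
\]
Since $\lambda_1\ge c\,\eps^2$, it follows that $\|v\Psi\|^2=o(1)\langle L_\eps\Psi,\Psi\rangle=o(1)$. This contradicts $|v\Psi|\ge1/D$.

For smooth $H$, the converse is contained in Theorem~\ref{thmTorus}. Let $m=2$. Lemma~\ref{lemLin} represents the flow, up to a smooth time change, as the suspension of a smooth circle diffeomorphism. Its rotation number is of bounded type, because the right-hand side of \eqref{eqSys} is bounded and does not depend on the choice of $H$. By Herman's theorem \cite{Her}, a $C^\infty$ circle diffeomorphism with such a rotation number is $C^\infty$ conjugate to a rotation. Thus $H$ can be chosen smooth.
\end{proof}

\begin{remark}
The torus flows studied numerically in \cite{G} are products of two circle flows, with frequency ratio $30^{1/2}$ or $30^{-1/2}$. They are smoothly linearizable and badly approximable, so they lie in the exceptional class of Corollary~\ref{corBounded}, whatever the observation map. Topological linearizability is not enough. Arnold's analytic circle diffeomorphisms whose conjugacy to a rotation is not absolutely continuous \cite{Arn} have suspensions with $S=\infty$. These require on the order of $(1-\zeta)^{-1/2}$ eigenfunctions.
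\end{remark}

\section{Flows with positive entropy}\label{secEntropy}

One may try to save eigenfunctions by letting the distortion grow with $\zeta$. For conservative chaotic flows, the next theorem limits this tradeoff.

\begin{theorem}\label{thmEntropy}
Suppose that the flow preserves a probability measure $\mu$ with smooth positive density and positive Kolmogorov--Sinai entropy. Then there is a constant $C$ such that
\[
 N_D(\zeta)\ge e^{-CD^2}(1-\zeta)^{-(m-1)/2}\qquad\text{for all }D\ge1,\ \zeta\in[0,1).
\]
In particular, for $\eta>0$, an embedding by the first $N\le(1-\zeta)^{\eta-(m-1)/2}$ eigenfunctions has distortion at least $c\,(\eta\,|\log(1-\zeta)|)^{1/2}$.
\end{theorem}

\begin{proof}
The invariant density gives $C^{-1}\le w_x(t)\le C$ for all $x$ and $t$. The number $\alpha=\inf_{t>0}t^{-1}\int\log\|P_t\|\,d\mu$ is the mean top Lyapunov exponent. It is positive by Ruelle's inequality \cite{Rue}, which bounds entropy by the mean sum of the positive exponents.

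Let $\Psi$ be an embedding as in the definition of $N=N_D(\zeta)$. Let $T\ge2$, and suppose that $\|L_\eps\Psi\|$ and $\delta$ are both at most $1/(2T)$. By \eqref{eqT2} with $[a,b]=[-T,T]$ and by \eqref{eqT3},
\[
 \int_M\int_0^{T-1}\beta_x^2\,dt\,d\mu\le C .
\]
Now integrate \eqref{eqT1}, with $t=0$ and $t'=T-1$. The Cauchy--Schwarz inequality gives
\[
 (T-1)\,\alpha\le\log D+2+CD\,T^{1/2}.
\]
This is false for $T=C_2D^2$, if $C_2$ is a large constant. For this $T$, either $\delta>1/(2T)$ or $\|L_\eps\Psi\|>1/(2T)$. In the first case $\eps\ge e^{-CT}$, and the assertion follows from $N\ge1$. In the second case $\lambda_N\ge1/(4mT^2)$ by \eqref{eqTension}, and Lemma~\ref{lemCount} gives $N\ge e^{-CT}\eps^{-q}$.
\end{proof}

\section{Conclusions}\label{secConc}

We have determined when cone-kernel eigenfunctions remain economical coordinates of bounded distortion as $\zeta\to1$. For smooth flows with a dense orbit and no fixed points on a closed manifold, the required number has the largest possible order, except when the flow is bi-Lipschitz orbit equivalent to a linear flow on a torus. The proof locates the obstruction. If $S=\infty$, every system of coordinates with a given distortion must use eigenvalues of $L_\eps$ that stay away from zero, and a number of eigenfunctions proportional to $\Vol(G_\eps)$ lies below them. This does not detract from the use of cone kernels to extract a few slow features. It shows that those features cannot also parameterize the state space with bounded distortion.

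Several questions remain. For $m\ge3$ we do not know whether the converse in Corollary~\ref{corBounded} holds when $H$ is only bi-Lipschitz. We have not shown that the exponent $D^2$ in Theorem~\ref{thmEntropy} is optimal. Finally, our results concern the operator obtained after the bandwidth has been sent to zero on a smooth manifold. Finite graphs and fractal attractors are not covered.

\appendix
\section{Technical results}

\subsection{Proof of Lemma~\ref{lemODE}}

We have $JJ'=wV\psi J-wfJ$. Let $(s,s')$ be a component of $\{\psi J>0\}\cap(a,b)$. There $\psi^2$ is increasing, so $\psi(s')\ne0$. Hence either $s'=b$ or $J(s')=0$. Moreover,
\[
 \int_s^{s'}wV|\psi J|\le\tfrac12J(s')^2+\int_s^{s'}w|fJ| .
\]
On a component of $\{\psi J<0\}\cap(a,b)$, $\psi^2$ is decreasing. The same estimate then holds with $J(s)$ in place of $J(s')$, and either $s=a$ or $J(s)=0$. Summing over all components gives
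\begin{equation}\label{eqSign}
 \int_a^bwV|\psi J|\le\tfrac12\bigl(J(a)^2+J(b)^2\bigr)+\int_a^bw^2|f\psi'| .
\end{equation}
Let $\chi(t)=\min\{1,t-a,b-t\}$. Multiply the identity $(\psi J)'=w\psi'^2+wV\psi^2-wf\psi$ by $\chi wV$ and integrate:
\[
 \int_a^b\chi w^2V\psi'^2=-\int_a^b(\chi wV)'\psi J+\int_a^b\chi w^2\bigl(V\psi f-V^2\psi^2\bigr).
\]
The first term is at most $K+1$ times the left-hand side of \eqref{eqSign}. The second is at most $\frac14\int w^2f^2$. \qed

\subsection{Proof of Lemma~\ref{lemTube}}

Put $U=\Psi\circ\kappa_x$, and write $\partial_j=\partial_{y^j}$. With averages taken over $y$, define
\[
 \beta_x(t)^2=\avg_{B_R}A^{jk}\,\partial_j\partial_tU\cdot\partial_k\partial_tU,\qquad \gamma_x(t)^2=\avg_{B_{2R}}\mathcal E^2\circ\kappa_x .
\]
Note that $\gamma_x\ge\delta$ and $|\partial_tU|\le1$.

For $z\ne0$, let $n(t)=(\avg_{B_R}|\partial_zU|^2)^{1/2}$. By \eqref{eqDist},
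\[
 (1-\delta)D^{-1}|P_tz|\le n(t)\le(1+\delta)|P_tz| .
\]
Also $|n'|\le|P_tz|\,\beta_x\le2Dn\beta_x$. Integrating $(\log n)'$ and using $\log\frac{1+\delta}{1-\delta}\le3\delta$, we obtain \eqref{eqT1}.

For \eqref{eqT2}, take a smooth cutoff $0\le\eta\le1$, equal to $1$ on $B_1$ and supported in $B_2$. Let $\bar U(t)$ be the mean of $U(t,\cdot)$ with weight $\eta(y/R)$, and put
\[
 u(t,y)=\eta(y/R)\bigl(U(t,y)-\bar U(t)\bigr).
\]
On the tube, $|\partial_yU|\le e^{CT}$ and $|U-\bar U|\le e^{CT}R$. The terms of $\Delta_xu$ in which derivatives fall on the cutoff are therefore at most $e^{CT}/R$. Next, $\Delta_x\bar U$ is the weighted mean of $\Delta_xU+A^{jk}\partial_j\partial_kU$. After one integration by parts, the mean of the second term is also at most $e^{CT}/R$. For $C_0$ large we have $e^{CT}/R\le\delta$. Together with \eqref{eqErr}, this gives
\begin{equation}\label{eqU}
 \int|\partial_tu|^2\,dy\le CR^q,\qquad\int|\Delta_xu|^2\,dy\le CR^q\gamma_x^2 .
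\end{equation}
Under the Fourier transform in $y$, $\Delta_x$ becomes the operator of Lemma~\ref{lemODE}, with $w=w_x$ and $V=A^{jk}(t)\xi_j\xi_k$. The logarithmic derivative of $wV$ is bounded independently of $x$, $t$, and $\xi\ne0$, because $P$ is a smooth cocycle over a compact manifold. Apply that Lemma to the real and imaginary parts of each component of $\hat u(\cdot,\xi)$, sum, and integrate over $\xi$. Since $\partial_j\partial_tu=\partial_j\partial_tU$ on $B_R$, Plancherel's theorem bounds the left-hand side below by $cR^q\int_{a+1}^{b-1}w_x^2\beta_x^2$. On the right-hand side, use the Cauchy--Schwarz inequality and \eqref{eqU}. This proves \eqref{eqT2}.

For \eqref{eqT3}, cover $M$ by finitely many small balls carrying smooth orthonormal frames of $E$. For fixed $y\in B_{2R}$, the map $x\mapsto\exp_x\eps y$ is $C^1$-close to the identity on each ball, by \eqref{eqDelta}. Hence
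\[
 \int\gamma_x(t)^2\,d\nu\le C\int\mathcal E^2\circ\Phi_t\,d\nu\le C\|\mathcal E\|^2\sup_xw_x(-t).
\]
By \eqref{eqBochner}, $\|\mathcal E\|\le2\|L_\eps\Psi\|+C\delta$. \qed

\subsection{Proof of Lemma~\ref{lemCount}}

Fix a smooth even function $\chi$, supported in $(-1,1)$ and equal to $1$ near $0$. Since $\int w_x(t)\,d\nu=1$ for all $t$, there is a point $x$ with
\[
 \int\chi'(t/T)^2w_x(t)\,dt\le C\int\chi(t/T)^2w_x(t)\,dt .
\]
For $|t|\le T$, the $x$-derivative of $\log w_x(t)$ is at most $e^{CT}$. With a larger constant, the inequality therefore holds for all $x$ in a ball $O$ with $\nu(O)\ge e^{-CT}$.

Let $u(t,y)=\chi(t/T)\chi(|y|/R_1)$, where $R_1=e^{C_1T}$ is so large that $\|A(t,0)^{-1}\|\le R_1^2/T^2$ for $|t|\le T$. For $x\in O$, the Rayleigh quotient of $u$ for $G_x$ is at most $C/T^2$. We may assume that \eqref{eqDelta} holds and that $R_1\le R$, since otherwise $\eps\ge e^{-CT}$ and the eigenvalue $0$ suffices. The Rayleigh quotient for $\kappa_x^*G_\eps$ is then also at most $C/T^2$.

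The map $\kappa_x$ need not be injective. Following Brooks \cite{Bro}, we put
\[
 f_x(p)=\Bigl(\sum_{\kappa_x(t,y)=p}u(t,y)^2\Bigr)^{1/2}.
\]
This Lipschitz function has the same $L^2$ norm as $u$ with respect to Riemannian volume. By the Cauchy--Schwarz inequality, its energy is no larger.

If the supports of $f_x$ and $f_{x'}$ meet, then $x'$ is within distance $e^{CT}\eps$ of the segment $\Phi_{[-2T,2T]}x$. For fixed $x$, such points $x'$ form a set of measure at most $e^{CT}\eps^q$. We can therefore select at least $e^{-CT}\eps^{-q}$ points of $O$ whose functions have disjoint supports. The min--max principle completes the proof. \qed

\subsection{Proof of Lemma~\ref{lemLayer}}

Rescale $G$ so that $r=1$, and write $\Delta$ for its Laplacian. In this subsection, norms use the unnormalized volume, and constants depend only on $m$ and $\Lambda$. In a chart, let the index $0$ correspond to $t$, and put $\rho=(\det G)^{1/2}$ and $a^{ij}=\rho G^{ij}$. Then $\partial_i(a^{ij}\partial_jf)=-\rho\Delta f$. Define
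\[
 \mathcal Df=(a^{0j}\partial_jf,\ \partial_1f,\dots,\partial_qf).
\]

\emph{Regularity.} As in \cite{CKV}, $\mathcal Df$ is more regular than $\partial_tf$. We claim that
\begin{equation}\label{eqReg}
 \|f\|_{L^\infty(\mathcal C/2)}+\|\mathcal Df\|_{C^{1/2}(\mathcal C/2)}\le C\sum_{j\le m+3}\|\Delta^jf\|_{L^2(\mathcal C)} .
\end{equation}
Let $|f|_n$ be the sum of the $L^2$ norms of the $y$-derivatives of $f$ of order at most $n$, on a cylinder that is allowed to shrink at each step. Differentiate the equation in $y$ and apply Caccioppoli's inequality. Induction on $n$ gives
\[
 |\nabla f|_n\le C\bigl(|f|_0+|\Delta f|_n\bigr),\qquad n\le m+2 .
\]
Applying this also to $\Delta f,\Delta^2f,\dots$, we bound $|f|_{m+2}+|\nabla f|_{m+2}+|\Delta f|_{m+2}$ by the right-hand side of \eqref{eqReg}. The equation
\[
 \partial_t(a^{0j}\partial_jf)=-\rho\Delta f-\sum_{i\ge1}\partial_i(a^{ij}\partial_jf)
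\]
then bounds $|\partial_t\mathcal Df|_{m+1}$. Thus $f$ and $\mathcal Df$ are bounded in $H^1_t(H^{m+1}_y)$, which embeds in $C^{1/2}$. This proves \eqref{eqReg}.

\emph{Test functions.} Restrict each chart to $\tau\mathcal C$ and rescale again, where $\tau$ is a small constant. This preserves $\Lambda$ and \eqref{eqReg}, and ensures that $|a(t,y)-a(t,0)|\le C\tau$. Given a unit vector $e\in\R^m$, put
\[
 u_0=\sum_{j\ge1}e_jy^j+\int_0^t\frac{e_0-\sum_{j\ge1}a^{0j}(s,0)\,e_j}{a^{00}(s,0)}\,ds .
\]
This solves the homogeneous equation with coefficients $a(t,0)$, and for those coefficients $\mathcal Du_0=e$. Let $u_1$ be harmonic on $\mathcal C$, with the boundary values of $u_0$. The energy estimate gives $\|\mathcal Du_1-e\|_{L^2}\le C\tau$. Since $\mathcal Du_1$ is bounded in $C^{1/2}(\mathcal C/2)$, we can fix $\tau$ so that $|\mathcal Du_1(0)-e|\le1/4$.

Let $u_2$ be $u_1$ times a cutoff equal to $1$ on $\mathcal C/2$, extended by zero to $M$. It is harmonic on a $G$-ball $B(x,c_0)$, and $\|u_2\|\le C$. Take an even Schwartz function $F$ with $F(0)=1$ and with Fourier transform supported in $[-c_0/2,c_0/2]$. By finite propagation speed for the wave equation \cite{CGT}, $u=F(\sqrt\Delta)u_2$ agrees with $u_2$ near $x$. Moreover, $\|\Delta^ju\|\le C_j$ for every $j$. If $\Pi_K$ is the spectral projection onto $[0,K]$, then
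\[
 \sum_{j\le m+3}\|\Delta^j(u-\Pi_Ku)\|\le C/K .
\]
By \eqref{eqReg}, there is $K_1$ such that $e\cdot\mathcal D(\Pi_Ku)(0)\ge1/2$ for all $K\ge K_1$.

\emph{Distortion.} Let $\Psi_K$ have as components the orthonormal eigenfunctions with eigenvalues at most $K$. For any linear functional $\ell$, $|\ell(\Psi_K)|$ is the norm of $\ell$ on the range of $\Pi_K$. The test functions and \eqref{eqReg} therefore give, for $K\ge K_1$,
\[
 c\,|e|\le|e\cdot\mathcal D\Psi_K(0)|\le C_K|e|,\qquad\|\mathcal D\Psi_K\|_{C^{1/2}(\mathcal C/2)}\le C_K,\qquad|\Psi_K|^2\le C_K .
\]
Integrating the last inequality bounds the number of components by $C_K\Vol(G)$. For a coordinate vector $z$ we have $df(z)=e(z)\cdot\mathcal Df$, where
\[
 e_0(z)=z_0/a^{00},\qquad e_j(z)=z_j-z_0\,a^{0j}/a^{00}\quad(j\ge1).
\]
Since $|e(z)|\asymp|z|$, the distortion of $\Psi_K$ is bounded in terms of $K$, $m$, and $\Lambda$.

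\emph{Injectivity.} The mean of $e(z)$ along the segment from $0$ to $z$ has the same triangular form, so its length is at least $c|z|$. Hence
\[
 |\Psi_{K_1}(\kappa(z))-\Psi_{K_1}(x)|\ge c|z|-C|z|^{3/2},\qquad z\in\mathcal C/2 .
\]
Thus $\Psi_{K_1}$ separates distinct points whose $G$-distance is at most some $c_1\in(0,c_0]$. If $x'$ is farther than $c_1$ from $x$, let $u=F_1(\sqrt\Delta)1_{B(x,c_1/2)}$. Here $F_1$ is like $F$, with Fourier transform supported in $[-c_1/4,c_1/4]$. Then $u(x)=1$ and $u(x')=0$, while $\|u-\Pi_Ku\|_\infty\le C/K$ by \eqref{eqReg}. For a large fixed $K\ge K_1$, the map $\Psi_K$ is therefore injective. \qed

\subsection{Proof of Lemma~\ref{lemLin}}

\emph{Uniform holonomy.} For a small $\rho_0$, let $\Sigma_x=\exp_x\{y\in E_x:|y|<\rho_0\}$. These disks are uniformly transverse to $v$. The implicit function theorem defines a smooth local flow $\mathcal P_t(x,y)=(\Phi_tx,y(t))$ on the $\rho_0$-disk bundle of $E$ by
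\[
 \exp_{\Phi_tx}y(t)=\Phi_{\tau(t)}(\exp_xy),\qquad\tau(0)=0,\quad\tfrac12\le\tau'\le2 .
\]
For fixed $x$ and $t$, the map $y\mapsto y(t)$ is a holonomy map fixing $0$. Its derivative is $P_{\tau(t)}(\exp_xy)$ composed on both sides with maps close to isometries, so it has norm at most $2S$. By continuation in $t$, this map is defined for all $t\in\R$ on the ball $|y|\le\rho_1=\rho_0/(4S)$, and is $2S$-Lipschitz there. This proves (a).

Now assume that there is a dense orbit. By (a), every orbit is at Hausdorff distance zero from it. So the flow is minimal, and has no periodic orbits.

\emph{Close returns extend to all of $M$.} The set
\[
 Z=\{(x,T)\in M\times\R:\ \Phi_Tx\in\Sigma_x\}
\]
is a smooth hypersurface, and its projection to $M$ is a local diffeomorphism. For $(x,T)\in Z$, write $\Phi_Tx=\exp_xy$. The local flow $\mathcal P$ lifts to $Z$ as $(x,T)\mapsto(\Phi_tx,T+\tau(t)-t)$. Let $Z_*$ consist of the points whose trajectories exist for all time and keep $|y|\le\rho_0/2$. This set is invariant, is closed in $M\times\R$, and contains every point with $|y|\le\rho_1$.

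Each fiber of $Z_*$ over $M$ is a discrete subset of $\R$ containing $0$. By minimality, it is unbounded in both directions and its gaps are uniformly bounded. The flow acts on these fibers by bijections that preserve $0$ and the order. A trajectory thus keeps its rank in the fiber, and $T$ remains bounded along it.

Consequently, the closure of any trajectory in $Z_*$ is compact and contains a minimal set $Z_0$. This set projects onto $M$. Cover it by finitely many compact pieces, each lying in an open subset of $Z$ that projects diffeomorphically. One of the projected pieces has interior, so $Z_0$ has interior in $Z$. By minimality, $Z_0$ is open in $Z$, and it therefore contains the original trajectory. Now $Z_0$ is a compact connected covering of $M$ inside $M\times\R$. Its lowest sheet is open and closed, so $Z_0$ is a graph.

We have shown the following. If $\Phi_{T_0}x=\exp_xy$ with $y\in E_x$ and $|y|\le\rho_1$, then there are a smooth function $T$ on $M$ and a smooth $\mathcal P$-invariant section $a$ of $E$ with
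\begin{equation}\label{eqReturn}
 T(x)=T_0,\qquad\Phi_{T(p)}p=\exp_pa(p)\quad(p\in M),\qquad\sup|a|\le2S|y| .
\end{equation}
If $T_0>0$, then $T>0$ everywhere, since its graph is disjoint from the minimal set $M\times\{0\}$.

\emph{Close returns commute.} Fix $o\in M$, put $\Sigma=\Sigma_o$, and let $\pi$ be the projection along orbits from a flow box about $o$ to $\Sigma$. By a holonomy map we now mean a map $p\mapsto\Phi_{s(p)}p\in\Sigma$, with $s$ continuous on a connected open subset of $\Sigma$. As there are no periodic orbits, two such maps on the same domain that agree at one point agree everywhere. By the first step, the holonomy between any two points near $o$ on a common orbit is defined on a ball of fixed radius and is uniformly bi-Lipschitz.

Call $z=\Phi_{T_0}o\in\Sigma$ a \emph{return}, and let $f_z$ be the holonomy map taking $o$ to $z$. Returns are dense in $\Sigma$. For $z$ near $o$, let $a_z$ be the section in \eqref{eqReturn} with $x=o$. Uniqueness of holonomy gives $f_z(p)=\pi(\exp_pa_z(p))$. If $z'$ is another return, then the invariance of $a_z$ says that $a_z(z')$ is obtained by transporting $a_z(o)$ along the orbit from $o$ to $z'$. Hence
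\[
 f_z(z')=f_{z'}(z)=:z*z' .
\]
This product is commutative, and so is Lipschitz in both variables. Uniqueness also gives $f_z\circ f_{z'}=f_{z*z'}$ near $o$, so the product is associative. It has identity $o$ and inverse $\iota(z)=f_z^{-1}(o)$. The inverse is Lipschitz, because
\[
 \dist(\iota z,\iota z')\le C\dist(z*\iota z,\,z*\iota z')=C\dist(z'*\iota z',\,z*\iota z')\le C\dist(z,z').
\]
By continuity, these operations make a neighborhood of $o$ in $\Sigma$ a commutative local group. Every locally Euclidean local group is locally isomorphic to a Lie group \cite{Gol}. Here the Lie group is abelian, so there is a continuous injection $Y$ of a neighborhood of $o$ into $\R^q$, with $Y(o)=0$ and
\[
 Y(f_z(p))=Y(z)+Y(p)\qquad\text{for all }p\text{ and all returns }z\text{ near }o .
\]

\emph{A cross-section.} By minimality, we can cover $M$ by flow boxes $U_i$ with continuous maps $\pi_i$, along orbits, into a very small ball about $o$ in $\Sigma$. We take $\pi_0=\pi$ on a box about $o$. Near a point of $U_i\cap U_j$, the maps $\pi_i$ and $\pi_j$ differ by a holonomy map. This map extends to a ball containing $o$, and so equals some $f_z$ with $z$ near $o$. Thus $Y\circ\pi_i-Y\circ\pi_j$ is locally constant. Adding the increments of the functions $Y\circ\pi_i$ along a loop therefore defines a homomorphism $H_1(M;\Z)\to\R^q$. These functions are constant along orbits. So the loop that follows the orbit from $o$ to a close return $z\ne o$, and comes back radially in $\Sigma$, has increment $-Y(z)\ne0$. It is nonzero in $H_1(M;\R)$.

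Choose smooth closed $1$-forms $\vartheta_1,\dots,\vartheta_n$ with integer periods that span $H^1(M;\R)$. Take such a return $z=\Phi_{T_0}o$ with $T_0>0$. By \eqref{eqReturn}, we may choose it so close to $o$ that each $\vartheta_j$ has integral at most $1/2$ in absolute value over each radial arc from $p$ to $\exp_pa_z(p)$. The loops formed by these arcs and the orbit segments $\Phi_{[0,T(p)]}p$ are all freely homotopic. Hence one of the forms $\vartheta=\pm\vartheta_j$ has integral at least $1$ over each loop, and
\[
 \int_0^{T(p)}\vartheta(v)(\Phi_tp)\,dt\ge\tfrac12\qquad\text{for all }p\in M .
\]
We now use the averaging argument of Schwartzman \cite{Sch}. Concatenating these segments shows that, for large $T_1$, the closed form $\bar\vartheta=T_1^{-1}\int_0^{T_1}\Phi_t^*\vartheta\,dt$ is positive on $v$. It has integer periods, so it defines a fibration $M\to\R/\Z$ transverse to the flow. A component $X$ of a fiber is a global cross-section. Its return map $f$ is minimal, and $\sup_{n\in\Z}\|df^n\|<\infty$ because $S<\infty$.

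\emph{The conjugacy.} The closure of $\{f^n\}$ is a compact abelian group acting simply transitively on $X$. Being a connected $q$-manifold, this group is $\T^q$. We obtain a homeomorphism $H_0:X\to\T^q$ conjugating $f$ to translation by some $\alpha\in\R^q$. The metric $d_*(p,p')=\sup_n\dist_X(f^np,f^np')$ is translation invariant and bi-Lipschitz equivalent to $\dist_X$. For $u\in\R^q$, let $[u]$ be the $d_*$-distance between $0$ and $u\bmod\Z^q$. This function is continuous and subadditive, and vanishes only on $\Z^q$. We show that $[u]\asymp|u|$ near $0$; the argument is a simple case of \cite{Ber}.

If $0<|u|\le1/4$, choose an integer $n$ with $1/4\le n|u|\le1/2$. Then $n[u]\ge[nu]\ge c$, so $[u]\ge c|u|$. Thus $H_0$ is Lipschitz. Next, let $V_0$ be the linear subspace of those $u$ for which $\sup_{t\ne0}[tu]/|t|<\infty$. A smooth curve in $X$ lifts through $H_0$ to a Lipschitz curve $\ell$ in $\R^q$. Wherever $\ell$ is differentiable,
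\[
 [t\,\ell'(s)]=\lim_{n\to\infty}\bigl[n(\ell(s+t/n)-\ell(s))\bigr]\le C|t| ,
\]
so $\ell'(s)\in V_0$. Such curves join $0$ to every point of $\R^q$, and hence $V_0=\R^q$. Expanding $u$ in a basis gives $[u]\le C|u|$. So $H_0$ is bi-Lipschitz.

Finally, let $\tilde\Phi_t$ be a smooth time change with return time $1$ on $X$. Then
\[
 H(\tilde\Phi_tp)=(H_0(p)+t\alpha,\ t),\qquad p\in X,
\]
defines the required homeomorphism onto $\T^m$, with $\omega$ parallel to $(\alpha,1)$. The components of $\omega$ are rationally independent by minimality. \qed

\subsection{Proof of Lemma~\ref{lemSys}}

Transfer all objects to $\T^m$ by $H$, and use the coordinates $t=x_\parallel$ and $y=x_\perp/\eps$. Gradients refer to the flat metric $dt^2+|dy|^2$, and norms to normalized Lebesgue measure. Then $\Psi$ is Lipschitz, and $cD^{-1}|z|\le|d\Psi(z)|\le C|z|$ almost everywhere. It solves
\[
 -\divr(a\nabla\Psi)=\rho\,L_\eps\Psi
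\]
weakly, where $\rho\asymp1$ is the density of $H_*\nu$ and $a$ is uniformly elliptic. The field $H_*v$ is a multiple of $\partial_t$. If $e$ is a unit vector of $E$, the $\partial_t$-component of $\eps H_*e$ is $O(\eps)$, and its $\partial_y$-components do not depend on $\eps$. Hence $a=a_0+O(\eps)$ in $L^\infty$, where $a_0$ is a measurable matrix function on $\T^m$ that is independent of $\eps$ and block diagonal with respect to $(t,y)$.

Given $\eta>0$, mollify $a_0$ on $\T^m$ to obtain a smooth block diagonal $\tilde a$, with the same ellipticity bounds and with $\|\tilde a-a_0\|\le\eta$. Then $|\partial_y\tilde a|\le C_\eta\eps$. Let $\tilde\Psi\in H^2$ solve $-\divr(\tilde a\nabla\tilde\Psi)=\rho L_\eps\Psi$. Since $\nabla\Psi$ is bounded pointwise, the energy estimate gives
\begin{equation}\label{eqClose}
 \|\nabla(\tilde\Psi-\Psi)\|\le C(\eta+\eps).
\end{equation}
Testing the equation against $\partial_{y^j}^2\tilde\Psi$ gives $\|\nabla\partial_y\tilde\Psi\|\le C\|L_\eps\Psi\|+C_\eta\eps$. Put $W=(\tilde a^{00}\partial_t\tilde\Psi,\partial_y\tilde\Psi)$. The equation expresses the $t$-derivative of the first component of $W$ through quantities already estimated. Therefore
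\begin{equation}\label{eqW}
 \|\nabla W\|\le C\|L_\eps\Psi\|+C_\eta\eps .
\end{equation}

Let $k=(k_0,k')$ be a shortest lattice vector in these coordinates, so that $|k|=\sigma$. Put $e=(k_0/\tilde a^{00},k')$ and $\bar e(p)=\int_0^1e(p+sk)\,ds$. Integrating $d\tilde\Psi$ around the closed line through $p$ gives
\[
 \int_0^1(e\cdot W)(p+sk)\,ds=0\qquad\text{for almost every }p .
\]
Since $\|W(\cdot+sk)-W\|\le\sigma\|\nabla W\|$ for $0\le s\le1$, it follows that $\|\bar e\cdot W\|\le C\sigma^2\|\nabla W\|$. On the other hand, $\bar e\cdot W=d\tilde\Psi(z)$ with $z=(\tilde a^{00}\bar e_0,k')$, and $|z|\asymp\sigma$. Combining this with \eqref{eqClose} and \eqref{eqW}, we find
\[
 c/D-C(\eta+\eps)\le C\sigma\bigl(\|L_\eps\Psi\|+C_\eta\eps\bigr).
\]
Choose $\eta$ to be a small multiple of $1/D$. As $\sigma\eps\le C\eps^{1/m}\to0$, the Lemma follows. \qed

\end{document}
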